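# The critical penalty of ADMM for nonconvex MPC with state and input constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper we determine how large the penalty of the Alternating Direction Method of Multipliers (ADMM) must be to guarantee convergence on nonconvex problems such as Model Predictive Control (MPC) with a nonlinear input map. Consider separable $\mu$-weakly convex costs on a box, and any linear constraints, with Dikin–Stewart–Todd condition number $\chi$. We prove that the ADMM residuals converge to zero from every initial point if $\rho\ge\mu(\chi^2+9)$, and that the iteration can oscillate forever if $\rho\le\mu\chi^2$. The same leading-order threshold holds for smooth nonseparable costs and for the three-block iteration of East and Cannon. For battery energy management with nonconvex reduced costs, we show that the input penalty must grow linearly with the horizon and that linear growth suffices. For a strictly stable scalar plant the required growth is exponential.

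## I. INTRODUCTION

An MPC law depends on a solver whose parameters are usually fixed before the problem data are known. ADMM [2] suits this setting when the problem is convex, since its penalty then affects only the speed of convergence. On a nonconvex problem, the penalty can decide whether the iteration converges at all.

Most nonconvex analyses require one block of variables to be smooth and unconstrained [4], [5], and tight penalty bounds are known in that case [6]. Bounds on both states and inputs remove this structure. Zhang and Luo [7] treat box constraints by adding a smoothing step to the algorithm. Closest to the present work, Lin, Yang, Chen and Ma [8] prove convergence with two nonsmooth blocks for sufficiently large fixed penalties, using a subtransversality condition and a residual-augmented Lyapunov function. To our knowledge, the penalty at which convergence actually sets in has not been identified for such problems.

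The question is motivated by East and Cannon [1], who proposed an ADMM iteration for MPC with an input nonlinearity and applied it to plug-in hybrid electric vehicles (PHEVs). They sought one pair of penalties for all horizon lengths, and their experiments suggested that such a pair exists. We locate the convergence threshold for every constraint matrix, and show that no pair of penalties serves all horizons for their problem class. The convergence proof combines Zames–Falb multipliers [9], whose use for analysing algorithms follows [10], with a standard proximity argument from linear programming [11]. The oscillating examples use the principal-angle description of Douglas–Rachford splitting [12].

Section II defines the problem, and Section III gives the algorithm and the threshold. Section IV treats energy management, and Section V concludes. Formal statements and proofs are in the appendix.

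## II. PROBLEM DEFINITION

For a horizon of $N$ steps, consider the feasible problem
$$
\begin{aligned}
\underset{x,u}{\text{minimize}}\quad& f(x)+g(u)\\
\text{subject to}\quad& x_{k+1}=A_kx_k+B_kb_k(u_k),\quad k=0,\dots,N-1,\\
&\underline x\le x\le\overline x,\qquad \underline u\le u\le\overline u .
\end{aligned}\tag{1}
$$
The bounds are finite, each $b_k$ acts elementwise, and $f$ and $g$ are sums of functions of single components. All these functions are continuous. In stacked form the dynamics are $x=\Phi x_0+\Psi b(u)$.

*Reduced costs:* Let $\psi$ equal $f$ on the state box and $+\infty$ elsewhere, and let
$$
\varphi(w)=\min\{g(u): b(u)=w,\ \underline u\le u\le\overline u\}.
$$
A function is *$\mu$-weakly convex* if adding $\frac\mu2\|\cdot\|^2$ makes it convex. We assume that $\varphi$ and $\psi$ are weakly convex with moduli $\mu_1$ and $\mu_2$.

*Normal form:* Given penalties $\rho_1,\rho_2>0$, put $X=(\sqrt{\rho_1}\,w,\sqrt{\rho_2}\,x)$ and move the origin to a feasible point. Then (1) becomes
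$$
\text{minimize } F(X)=\sum_{i=1}^nF_i(X_i)\quad\text{subject to } X\in V. \tag{2}
$$
Here $V=\{(\sqrt{\rho_1}\,v,\sqrt{\rho_2}\,\Psi v)\}$, and $F$ is weakly convex with modulus
$$
\delta=\max\{\mu_1/\rho_1,\ \mu_2/\rho_2\}.
$$
We study (2) for an arbitrary subspace $V\ne\mathbb R^n$. The orthogonal projections onto $V$ and $V^\perp$ are $\Pi$ and $\Pi^\perp$.

*Condition number:* Let $\mathbb R^{\mathcal I}$ denote the vectors supported on the index set $\mathcal I$, and define
$$
\chi=\max\Big\{\frac{\|d\|}{\|\Pi^\perp d\|}:\ 0\ne d\in\mathbb R^{\mathcal I},\ \ \mathbb R^{\mathcal I}\cap V=\{0\}\Big\},\qquad \kappa=\sqrt{\chi^2-1}.\tag{3}
$$
If $V=\ker H$ with $H$ of full row rank, then $\chi$ is the maximum of $\|H_{\mathcal I}^{-1}H\|$ over column bases $\mathcal I$. This is the Dikin–Stewart–Todd condition number [11].

## III. ADMM ALGORITHM

The iteration of [1] uses the augmented Lagrangian
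$$
g(u)+\psi(x)+\tfrac{\rho_1}2\|b(u)-v+y\|^2+\tfrac{\rho_2}2\|\Phi x_0+\Psi v-x+z\|^2 .
$$
It minimizes over $u$ within its bounds, then over $v$, then over $x$, and finally updates $y$ and $z$. We call this the *three-block* iteration. Minimizing over $u$ and $x$ before $v$ gives the standard *two-block* ADMM.

To write both in normal form, split the coordinates into two groups, now indicated by subscripts 1 and 2:
$$
\begin{aligned}
X_1^{j+1}&=\arg\min_{X_1}\ F_1(X_1)+\tfrac12\|X_1-\zeta_1^j+y^j\|^2,\\
\zeta^{j+1}&=\Pi\,(X_1^{j+1}+y^j,\ X_2^j-z^j),\\
X_2^{j+1}&=\arg\min_{X_2}\ F_2(X_2)+\tfrac12\|\zeta_2^{j+1}-X_2+z^j\|^2,\\
y^{j+1}&=y^j+X_1^{j+1}-\zeta_1^{j+1},\qquad z^{j+1}=z^j+\zeta_2^{j+1}-X_2^{j+1}.
\end{aligned}\tag{4}
$$
The three-block iteration has the inputs in the first group and the states in the second. The two-block iteration has all coordinates in the first group.

With $\Delta X^j=X^j-X^{j-1}$, the residuals are
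$$
r=X-\zeta,\qquad s=(\Delta\zeta_1,\Delta X_2).
$$
We say that the iteration *converges* if $\sum_j(\|r^j\|^2+\|s^j\|^2)<\infty$. A residual tolerance $\epsilon$ is then met in $O(\epsilon^{-2})$ iterations, and every limit point is stationary (Lemma 2).

Take a common penalty $\rho$ and a common modulus $\mu$, so that $\delta=\mu/\rho$. Let $\rho_c$ be the least value above which the iteration converges for all costs of this modulus, all feasible bounds and all initial points. Theorems 1 and 2 show that, **for every constraint subspace**,
$$
\begin{aligned}
\mu\chi^2&\le\rho_c\le\mu(\chi^2+9)&&\text{(two blocks)},\\
\mu\chi^2&\le\rho_c\le\mu(\chi^2+c\chi^{4/3})&&\text{(three blocks)},
\end{aligned}\tag{5}
$$
where $c$ is an absolute constant. For two blocks and a nonseparable cost with $\mu$-Lipschitz gradient, such as a nonconvex quadratic, the upper bound is $\mu(\chi+3)^2$.

The lower bound comes from a quadratic cost with a fixed active set. Thus kinks, degeneracy and changes of active set together add at most $9\mu$ to the two-block threshold. Since $\chi$ is NP-hard to approximate within any constant factor [13], so is $\rho_c$ for general constraint matrices.

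Weak convexity cannot be omitted. Take $N=1$, $x_1=b(u)=u^2$, $f=0$, $g(u)=u$ and $-1\le u\le2$. Then $\varphi(1)=-1$, while $\varphi(w)=\sqrt w$ on $(1,4]$. The $u$-update only returns values $w=b(u)$ at which $\varphi(w)+\rho_1w^2/2$ has a supporting line. For any $\rho_1$, this function lies strictly above its chord over $[1,4]$ on some interval $(1,1+3\eta)$. The bounds $1+\eta\le x_1\le1+2\eta$ are strictly feasible, yet $|b(u^j)-x_1^j|\ge\eta$ for all $j\ge1$.

Theorem 1 of [1], which places no condition on the penalties, therefore does not hold as stated. Its proof treats a stationary point of the unaugmented Lagrangian as a global minimizer.

## IV. APPLICATION TO PHEV SUPERVISORY CONTROL

In the PHEV problem $x_k$ is the battery charge, $u_k$ is the engine power, $A_k=B_k=1$ and $f=0$. Hence $\mu_2=0$, and we write $\mu=\mu_1$. For smooth maps with $b_k'\neq0$ on the input interval,
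$$
\varphi_k''=\frac{g_k''b_k'-g_k'b_k''}{(b_k')^3},
$$
so $\mu$ can be computed in advance. Under the monotonicity conditions of [3] the reduced problem is convex. We consider the remaining case $\mu>0$.

### A. Variation of the required penalty with horizon length

By Theorems 1 and 3(a), the choice
$$
\rho_1=10\mu N,\qquad \rho_2=20\mu \tag{6}
$$
guarantees convergence. This holds for $N\ge9$ with two blocks, and for $N$ above an absolute constant with three blocks. Conversely, Theorem 3(b) shows that for $N\ge25$ any guarantee requires
$$
\rho_1>\mu N/3,\qquad \rho_2>\mu/3, \tag{7}
$$
even when only one stage is nonconvex. Both penalties in (6) therefore have the smallest possible order. The bounds (7) concern the worst case over input maps and initial points, and do not conflict with the random experiments of [1].

If state costs may also be $\mu$-weakly convex and a common penalty is used, (5) and Theorem 3(a) give the exact asymptotic law
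$$
\rho_c=\big(4/\pi^2+o(1)\big)\,\mu N^2 .
$$

### B. Variation of the required penalty with plant dynamics

Suppose that charge leaks, so that $A_k=A\in(0,1)$. Multiplying both penalties in (6) by $A^{2-2N}$ again guarantees convergence. By Theorem 3(b), both penalties must exceed $\mu A^{2-2N}/3$. Stability of the plant thus makes the worst case exponentially harder, because an early input has little influence on an active terminal constraint.

## V. CONCLUSIONS

For every constraint matrix, the critical penalty of ADMM on separable weakly convex problems is $\mu\chi^2$, up to an additive $9\mu$ for the standard iteration and a lower-order term for the iteration of [1]. For a battery with nonconvex reduced input costs, the input penalty must be proportional to the horizon.

These guarantees concern stationarity and do not imply global optimality. The sharp constants between (6) and (7) remain open, as does the question of whether the three-block error in (5) is also $O(\mu)$.

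## APPENDIX

### A. Optimality

**Assumption 1.** $F$ is separable and lower semicontinuous, its domain is bounded and contains $0$, and $C=F+\frac\delta2\|\cdot\|^2$ is convex, where $0<\delta<1$.

The subproblems of (4) are then strongly convex. Define
$$
G=(-y-\Delta\zeta_1,\ z),\qquad \lambda=(y,\ -z-\Delta X_2),\qquad a=G+\delta X .
$$
By their optimality conditions, (4) is equivalent to
$$
X_1=\zeta_1+\Delta y,\quad \zeta_2=X_2+\Delta z,\quad a\in\partial C(X),\quad \zeta\in V,\quad\lambda\in V^\perp. \tag{8}
$$
In particular, $\Pi^\perp X=\Pi^\perp r$ and $\Pi G=-\Pi s$. We write $\iota_V$ for the indicator function of $V$.

**Lemma 1.** *If $a\in\partial C(X)$, then $C-\langle a,\cdot\rangle$ has a minimizer $W$ over $V$ with $\|W-\Pi X\|\le\kappa\|\Pi^\perp X\|$.*

*Proof.* Let $W'$ be any minimizer and put $d'=W'-X$. Consider the polyhedron of all $d\in d'+V$ whose nonzero components have the same sign as the corresponding components of $d'$. It is pointed, so $d'$ is the sum of a recession direction and a convex combination $d$ of vertices. Each $d_i$ lies between $0$ and $d_i'$.

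The support $\mathcal I$ of a vertex satisfies $\mathbb R^{\mathcal I}\cap V=\{0\}$, so $\|d\|\le\chi\|\Pi^\perp X\|$. Each scalar term of $C-\langle a,\cdot\rangle$ is convex and minimized at $X_i$. Hence $W=X+d\in V$ is also a minimizer. Finally, $\|d\|^2=\|W-\Pi X\|^2+\|\Pi^\perp X\|^2$. ∎

**Lemma 2.** *If $r^j,s^j\to0$, every limit point $\bar X$ of $X^j$ satisfies $0\in\partial(F+\iota_V)(\bar X)$.*

*Proof.* Lemma 1 gives $W^j$ with $W^j-X^j\to0$ and $\Pi a^j\in\partial(C+\iota_V)(W^j)$. Along the convergent subsequence, $\Pi a^j\to\delta\bar X$. The subdifferential has a closed graph, so $\delta\bar X\in\partial(C+\iota_V)(\bar X)$. ∎

### B. Convergence

**Theorem 1.** *Iteration (4) converges from every initial point in each of the following cases:*

*a) Assumption 1 holds, the second group is empty, and $1/\delta\ge\chi^2+9$.*

*b) The second group is empty, $1/\delta\ge(\chi+3)^2$, and $F=C_0+h$. Here $C_0$ is separable, closed and convex with bounded domain containing $0$, and $\nabla h$ is $\delta$-Lipschitz.*

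*c) Assumption 1 holds, the groups are arbitrary, and $1/\delta\ge\chi^2+c\chi^{4/3}$ for a suitable absolute constant $c$.*

The idea is that weak convexity limits the mean-square frequency of a sustained motion to about $\delta$, whereas Lemma 1 requires it to be at least about $\kappa^{-2}$.

*Proof.* Steps i)–iii) derive inequalities for the spectrum of the iterates. Steps iv)–vi) treat the three cases.

**i) Spectral description.** Let $E$ project onto the second group, and put $X^\circ=X-\Delta^2EX$ and $a^\circ=a-\Delta^2Ea$. Substitution from (8) gives
$$
X^\circ=\zeta+\Delta\lambda,\qquad a^\circ=-\lambda-\Delta\zeta+\delta X^\circ. \tag{9}
$$
Discard the first few iterations so that these relations hold for $j\ge0$. Since $X$ is bounded and $\zeta\perp\Delta\lambda$, both $\zeta$ and $\Delta\lambda$ are bounded. So are $r$, $s$, $\Pi a$ and $\Delta a$, because $\Delta G=(-r_1-\Delta s_1,-r_2)$.

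Fix $J$. Extend $X$, $a$ and the points $W$ of Lemma 1 from $[0,J]$ to $\mathbb Z$ by holding their end values, and form $X^\circ,a^\circ$ from these extensions. Inner products and norms of sequences are sums over $\mathbb Z$ unless a range is shown.

Let $p$ and $q$ equal $\zeta$ and $\Delta\lambda$ on $[0,J]$, and zero elsewhere. We use the substitutions
$$
X^\circ\to p+q,\qquad \Delta X^\circ\to\Delta(p+q),\qquad \Delta a^\circ\to\Delta(\delta-\Delta)p-(1-\delta\Delta)q. \tag{10}
$$
By (9), their errors are bounded uniformly in $J$. The first error vanishes on $[2,J]$, and the other two are supported within distance 3 of $\{0,J\}$. For a fixed filter $H$ with exponentially decaying kernel, (10) therefore changes $\langle H\Delta a^\circ,X^\circ\rangle$, $\|H\Delta a^\circ\|^2$ and $\|H\Delta X^\circ\|^2$ by amounts bounded independently of $J$. The same holds after projection by $\Pi$.

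Let $L$ be the unit delay. Identify $\Delta=1-L$ with its symbol $1-e^{-i\omega}$, and write $\int$ for the mean over $\omega$. Define
$$
t=|\Delta|^2\in[0,4],\qquad \bar t=1-t/4,\qquad M=t\|\hat p(\omega)\|^2,\qquad S=\|\hat q(\omega)\|^2 ,
$$
where hats denote Fourier transforms. We have
$$
\operatorname{Re}\Delta=t/2,\qquad \operatorname{Re}\Delta^2=t^2/2-t,\qquad |1-\Delta^2|^2=1+2t. \tag{11}
$$

It suffices to bound $\int(M+S)$ uniformly in $J$. Indeed, $\Delta\zeta$ and $\Delta\lambda$ are then square summable. Since $|1-\Delta^2|\ge1$, so are $\Delta X$ and $\Delta a$, and hence $r$ and $s$.

Suppose instead that $\int(M+S)\to\infty$ as $J\to\infty$. We write $\lesssim$ and $\approx$ for relations that hold up to $o(\int(M+S))$.

**ii) Inequalities from convexity.** Call $Z=\sum_{\ell\ne0}\gamma_\ell(1-L^\ell)$ *admissible* if the $\gamma_\ell$ are nonnegative and decay exponentially. Its *moment* is $\sum_\ell\ell\gamma_\ell$. If $U$ is convex and $X^j\in\partial U(a^j)$, then
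$$
\langle a^j-a^{j-\ell},X^j\rangle\ge U(a^j)-U(a^{j-\ell}).
$$
Summing gives the Zames–Falb inequality with its boundary term:
$$
\langle Za,X\rangle\ge\Big(\sum_\ell\ell\gamma_\ell\Big)\big(U(a^J)-U(a^0)\big). \tag{12}
$$

For $T\ge0$, put
$$
Z_T=\frac{\Delta}{1+T\Delta},\qquad \theta=T+\tfrac12,\qquad D_\theta=|1+T\Delta|^2=\bar t+\theta^2t .
$$
This filter is admissible with moment 1, since $\gamma_\ell=T^{\ell-1}/(1+T)^{\ell+1}$ for $\ell\ge1$. Its time reversal $Z_T^\top$ has moment $-1$.

For $T\ge1$, the filter $(1+2t)Z_T=(5-2L-2L^{-1})Z_T$ is also admissible with moment 1. Its coefficients at lags $\pm1$ are negative, and those at lags below $-1$ vanish. At lag $\ell\ge2$ the coefficient is $-\gamma_\ell\big(1-\frac{2}{T(T+1)}\big)\le0$.

Apply (12) to the convex conjugate $C^*$, using $Z_T$ on the first group and $(1+2t)Z_T$ on the second. Do the same with their time reversals. The last identity in (11) gives
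$$
\langle Z_Ta^\circ,X^\circ\rangle\ge\Theta,\qquad \langle Z_T^\top a^\circ,X^\circ\rangle\ge-\Theta,\qquad \Theta=C^*(a^J)-C^*(a^0).
$$
Using (10), (11), Parseval's identity and $V\perp V^\perp$, these become
$$
\int\frac{\pm\bar t\,(M-S)+\theta\big[\delta(M+tS)-\tfrac t2(M+S)\big]}{D_\theta}\ \gtrsim\ \pm\Theta. \tag{13}
$$
This holds for $\theta\ge\frac32$, and for $\theta\ge\frac12$ if the second group is empty. Also $\Theta\gtrsim0$, because $C^*\ge-C(0)$.

Now add the lower-sign inequality at $\theta_1$ to the upper-sign inequality at $\theta_2=\theta_1+\frac12$. The terms in $\Theta$ cancel, and this spacing also cancels the term $t\bar tS$. Dividing by $\theta_1+\theta_2$ gives
$$
\int\frac{t\bar tM+\frac12\theta_1\theta_2t^2(M+S)}{D_{\theta_1}D_{\theta_2}}\ \lesssim\ \delta\int\frac{(\bar t+\theta_1\theta_2t)(M+tS)}{D_{\theta_1}D_{\theta_2}}. \tag{14}
$$

**iii) An inequality from the constraints.** Let $U=(C+\iota_V)^*$. Then $W^j\in\partial U(a^j)$, and $U(a^j)=U(\Pi a^j)$ is bounded. Hence (12) gives $\langle Z_T^\top\Pi a,W\rangle\gtrsim0$. Terms outside $[0,J]$ have a bounded sum, so Lemma 1 and the Cauchy–Schwarz inequality yield
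$$
-\langle Z_T^\top\Pi a,\Pi X\rangle\ \lesssim\ \kappa\,\|Z_T^\top\Pi a\|\,\|\Pi^\perp X\|_{[0,J]}. \tag{15}
$$
For the modified sequences, (10) gives
$$
\begin{aligned}
-\langle Z_T^\top\Pi a^\circ,\Pi X^\circ\rangle&\approx\int\frac{(1+Tt/2-\delta\theta)M}{D_\theta},\\
\|Z_T^\top\Pi a^\circ\|^2&\approx\int\frac{((1-\delta)t+\delta^2)M}{D_\theta},\qquad
\|\Pi^\perp X^\circ\|^2_{[0,J]}\approx\int S .
\end{aligned}\tag{16}
$$

**iv) Case a).** Here $X^\circ=X$, $a^\circ=a$ and $\delta\le\frac1{10}$. With $D_1=1+3t/4$, define
$$
M_0=\int\frac M{D_1},\qquad M_1=\int\frac{tM}{D_1},\qquad S_0=\int S,\qquad Y=\max\{M_0,S_0\}.
$$
Then $Y\ge\frac15\int(M+S)$. Take $\theta_1=\frac12$ in (14). Since $\delta t-(1-\delta)t^2/4\le\delta^2/(1-\delta)$, we obtain
$$
(1-\delta)M_1\lesssim\delta M_0+\frac{\delta^2S_0}{1-\delta}\le\frac{\delta Y}{1-\delta}. \tag{17}
$$
The upper sign of (13) at $\theta=\frac12$ gives
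$$
S_0\lesssim\int\big(1+\tfrac\delta2-\tfrac t2\big)M+2\delta S_0\le\big(1+\tfrac\delta2\big)M_0+\big(\tfrac14+\tfrac{3\delta}8\big)M_1+2\delta S_0\lesssim M_0+3\delta Y .
$$
Therefore
$$
M_0\gtrsim(1-3\delta)Y. \tag{18}
$$

Take $T=\frac12$ in (15). By (16), its left side is $\gtrsim(1-\delta)M_0$, and
$$
\|Z_T^\top\Pi a\|^2\approx(1-\delta)M_1+\delta^2M_0\lesssim\frac{\delta Y}{(1-\delta)^2}.
$$
Dividing by $Y$ and letting $J\to\infty$ gives
$$
\kappa\sqrt\delta\ge(1-\delta)^2(1-3\delta)\ge1-5\delta .
$$
Thus $\kappa^2\delta>1-10\delta$, that is, $1/\delta<\chi^2+9$. This is a contradiction.

**v) Case b).** Estimates (17) and (18) did not use separability, so they remain valid. Put $\xi=\nabla h(X)$ and $Z=Z_{1/2}^\top$. Step iii), applied to $C_0$, gives (15) with $G-\xi$ in place of $a$.

We have $-\langle Z\Pi G,\Pi X\rangle\gtrsim M_0$ and $\|Z\Pi G\|^2\approx M_1$. Moreover,
$$
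\|Z\xi\|^2\le\delta^2\|\Delta X\|^2\approx\delta^2\int(M+tS)\lesssim6\delta^2Y .
$$
Apply (12) to the conjugate of $h+\frac\delta2\|\cdot\|^2$, which is bounded along $\xi+\delta X$. This gives
$$
\langle Z\xi,X\rangle\gtrsim-\delta\langle ZX,X\rangle\approx-\delta\int\frac{M+tS}{D_1}\ge-2\delta Y .
$$
Substitute these bounds into (15), writing $\Pi X=X-\Pi^\perp X$ in the term containing $\xi$. In the limit,
$$
1-8\delta\le\kappa\Big(\frac{\sqrt\delta}{1-\delta}+\sqrt6\,\delta\Big)\le\kappa\sqrt\delta\,(1+3\sqrt\delta).
$$
By hypothesis $\kappa\sqrt\delta\le1-3\sqrt\delta$, so the right side is at most $1-9\delta$. This is a contradiction. Lemma 2 also extends to this case, with $C_0$ and $G-\xi$ in place of $C$ and $a$.

**vi) Case c).** In this step $O(\cdot)$ hides only absolute constants. By taking $c$ large we may assume that $\delta$ is small. Put $Y=\max\{\int M,\int S\}$ and $\eta=\int t(M+S)$.

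Adding the two inequalities (13) at $\theta=\frac32$ gives $\eta\lesssim O(\delta)Y$. The upper-sign inequality alone then gives $\int M\gtrsim(1-O(\delta))Y$. By (10) and (11),
$$
\|X-X^\circ\|^2\lesssim\eta,\qquad\|a-a^\circ\|^2\lesssim\eta. \tag{19}
$$

Let $T=\delta^{-1/3}\ge4$ and $\theta=T+\frac12$, and use (14) with $\theta_2=T/2$. Comparing coefficients of $\bar t^{\,2}$, $t\bar t$ and $t^2$ shows that
$$
\big(\bar t+\tfrac12\theta_1\theta_2t\big)D_\theta\ge D_{\theta_1}D_{\theta_2}.
$$
The weight on the right of (14) is at most 1. Hence $\int tM/D_\theta\lesssim\delta(Y+\eta)$. Since $|Z_T|\le1/T$, (16) and (19) give
$$
\|Z_T^\top\Pi a\|^2\lesssim(1+O(1/T))\,\delta Y,\qquad \|\Pi^\perp X\|_{[0,J]}^2\lesssim(1+O(\sqrt\delta))\,Y .
$$

The first integral in (16) is at least
$$
\int M-T(T+1)\eta-\delta\theta Y\gtrsim(1-O(T^2\delta))Y.
$$
Passing from $(a^\circ,X^\circ)$ to $(a,X)$ changes the corresponding inner product by
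$$
\langle Z_T^\top\Pi a,\Pi(X-X^\circ)\rangle+\langle\Pi(a-a^\circ),Z_T\Pi X^\circ\rangle .
$$
By (19) and $|Z_T|\le|\Delta|$, its magnitude is $\lesssim O(\sqrt\delta)Y$.

Now (15) gives $\kappa\sqrt\delta\ge1-O(\delta^{1/3})$. Since $\delta\le\chi^{-2}$, it follows that $1/\delta\le\chi^2+O(\chi^{4/3})$. This is a contradiction when $c$ is large enough. ∎

### C. Oscillation

**Lemma 3.** *Let $\mathbb R^{\mathcal I}\cap V=\{0\}$, and let $\Lambda$ be diagonal with entries in $[0,1)$. Let $F(X)=-\frac12X^\top\Lambda X$ on $\mathbb R^{\mathcal I}\cap[-1,1]^n$, and $F=+\infty$ elsewhere. Suppose that*
$$
\big[(\sigma\Pi^\perp+\sigma^{-1}\Pi-\Lambda)d\big]_{\mathcal I}=0 \tag{20}
$$
*for some $0\ne d\in\mathbb C^{\mathcal I}$ and some $\sigma$ with $\operatorname{Re}\sigma=\frac12$. Then, for any choice of groups, (4) has orbits of arbitrarily small amplitude with $\inf_j(\|r^j\|+\|s^j\|)>0$.*

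*Proof.* Since $\operatorname{Re}\sigma=\frac12$, we can write $\sigma^{-1}=1-e^{-i\omega}$. Consider sequences $\operatorname{Re}(e^{i\omega j}\,\cdot\,)$, on whose complex amplitudes $\Delta$ acts as $\sigma^{-1}$.

Give $\zeta$ and $\lambda$ the amplitudes $\Pi d$ and $\sigma\Pi^\perp d$. Give $X$ and $G$ the amplitudes $d$ and $-(\sigma\Pi^\perp+\sigma^{-1}\Pi)d$, with their second-group components divided by $1-\sigma^{-2}\neq0$. Put $y=\lambda_1$ and $z=G_2$.

The definitions of $G$ and $\lambda$ and the linear relations in (8) hold by substitution. By (20), $G_{\mathcal I}=-(\Lambda X)_{\mathcal I}$, so the subgradient relation holds when $d$ is scaled to be small. Choose the phase of $d$ so that $X^0\ne0$.

The closure of this orbit is compact, and every forward orbit in it is dense. If $r=s=0$ at one of its points, that point is fixed, so $r$ vanishes on the whole closure. This contradicts $\|r^0\|\ge\|\Pi^\perp X^0\|>0$. ∎

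**Theorem 2.** *For every $V\ne\mathbb R^n$ and every choice of groups, there is a cost satisfying Assumption 1 with modulus at most $\chi^{-2}$, and an orbit of (4) with $\inf_j(\|r^j\|+\|s^j\|)>0$.*

*Proof.* Let $\mathcal I$ and $d$ attain (3). Then $d$ is an eigenvector of $(\Pi^\perp)_{\mathcal I\mathcal I}$ with eigenvalue $\chi^{-2}$.

If $\chi^2\ge\frac54$, take $\Lambda=\chi^{-2}I$. Equation (20) becomes $\sigma^2-\sigma+\kappa^2=0$, whose roots have real part $\frac12$. Otherwise take $\sigma=\frac12$ and $\Lambda=(2-\frac32\chi^{-2})I$. In both cases the entries of $\Lambda$ are at most $\min\{\chi^{-2},\frac45\}$, and Lemma 3 applies. ∎

At $\chi=1$ this construction gives $\rho_c\ge2\mu$, so some additive term in (5) is necessary.

### D. Dependence on the horizon

**Theorem 3.** *Consider the scalar plant $x_{k+1}=Ax_k+b_k(u_k)$ with $0<A\le1$.*

*a) If $\rho_2=2\rho_1/N$, then $\chi^2\le9NA^{2-2N}$. If $A=1$ and $\rho_1=\rho_2$, then $\chi=2N/\pi+O(\sqrt N)$.*

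*b) Suppose that $N\ge25$ and*
$$
\mu\Big(\frac1{\rho_1}\sum_{k=0}^{N-1}A^{-2k}+\frac{A^{2-2N}}{\rho_2}\Big)\ge3 .
$$
*Then there is a strictly feasible problem (1) with $f=0$, linear $g$, convex $b$ and $\mu_1\le\mu$, on which both iterations have orbits with $\inf_j(\|r^j\|+\|s^j\|)>0$.*

*Proof.* **a)** First let $A=1$ and work in unscaled coordinates. Let $d=(d^v,d^x)$ be supported on a set $\mathcal I$ allowed in (3), and let $e$ be any vector with $d-e\in V$.

Call time $k$ *pinned* if $k=0$ or $x_k\notin\mathcal I$, and put $e_0^x=0$. At most one input between consecutive pinned times $k_1<k_2$ belongs to $\mathcal I$, and none does after the last pinned time. Otherwise $\mathbb R^{\mathcal I}$ would contain a nonzero trajectory. Such an input $i$ satisfies
$$
d_i^v=\sum_{l=k_1}^{k_2-1}e_l^v+e^x_{k_1}-e^x_{k_2}.
$$
Each time $k$ is joined to a pinned time $k'$ by inputs outside $\mathcal I$. So $d_k^x$ equals $e_k^x-e_{k'}^x$ plus a signed partial sum of $e^v$. These partial sums form disjoint triangular blocks of ones, each of norm at most $\|\Psi\|$. Therefore
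$$
\|d^v\|\le\sqrt N\|e^v\|+2\|e^x\|,\qquad \|d^x\|\le\|\Psi\|\|e^v\|+2\sqrt N\|e^x\|. \tag{21}
$$

For $\rho_2=2\rho_1/N$, scaling (21) and using $\|\Psi\|\le N$ gives
$$
\chi\le\sqrt N\left\|\begin{bmatrix}1&\sqrt2\\ \sqrt2&2\end{bmatrix}\right\|=3\sqrt N.
$$
For $\rho_1=\rho_2$, (21) gives $\chi\le\|\Psi\|+O(\sqrt N)$. Taking $\mathcal I$ to be all the states gives $\chi\ge\|\Psi\|$, and $\|\Psi\|=1/(2\sin\frac{\pi}{4N+2})=2N/\pi+O(1)$.

For $A<1$, multiplying $(v_k,x_{k+1})$ by $A^{-k}$ recovers the case $A=1$. This diagonal map has condition number $A^{1-N}$, and so changes $\chi$ by at most that factor.

**b)** Put $\tau=\rho_2/\rho_1$ and $\mathcal I=\{v_0,x_1,\dots,x_{N-1}\}$, indexed by $k=0,\dots,N-1$. Solving the dynamics backwards gives $V=\{X:X_{\mathcal I}=KX_{\mathcal I^c}\}$. Up to column signs, $K_{kl}=\sqrt{\alpha_k\beta_l}$ for $l\ge k$ and $K_{kl}=0$ otherwise, where $l=1,\dots,N$ and
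$$
\alpha_0=1,\qquad\alpha_k=\tau A^{2k-2}\ \ (k\ge1),\qquad\beta_l=A^{-2l}\ \ (l<N),\qquad\beta_N=A^{2-2N}/\tau .
$$
Define
$$
Q=KK^\top,\qquad \beta=\sum_l\beta_l,\qquad \Gamma=1+\beta>N,\qquad \nu_k=\frac1\beta\sum_{l\ge k}\beta_l.
$$
The hypothesis reads $\mu\Gamma/\rho_1\ge3$.

We have $\nu_0=1$. For $k\ge1$, $\nu_k\ge(N-k)/(N-1)$ and $\alpha_k$ is nonincreasing. Chebyshev's sum inequality gives $\sum\alpha_k\nu_k\ge\frac12\sum\alpha_k$. Cauchy–Schwarz then gives $\sum\alpha_k\nu_k^2\ge\frac12\sum\alpha_k\nu_k$. With $e_0$ the unit vector of $v_0$, it follows that
$$
\operatorname{tr}Q=\beta\sum_k\alpha_k\nu_k\ge\beta,\qquad \Gamma_1:=e_0^\top Q(I+Q)e_0\ge\beta^2\sum_k\alpha_k\nu_k^2\ge\tfrac\beta2\operatorname{tr}Q. \tag{22}
$$

Take $\Lambda=\delta'e_0e_0^\top$. Since $(\Pi^\perp)_{\mathcal I\mathcal I}=(I+Q)^{-1}$, the values of $\sigma$ for which (20) has a nonzero solution are the nonzero eigenvalues of
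$$
\begin{bmatrix}0&I\\-Q&\delta'(I+Q)e_0e_0^\top\end{bmatrix}.
$$
Multiplying (20) by the conjugate transpose of $d$ and taking real parts shows that $\operatorname{Re}\sigma\ge0$. At $\delta'=3/\Gamma$, the traces of the first three powers of this matrix give
$$
\sum\sigma=3,\qquad\sum\sigma^2=9-2\operatorname{tr}Q,\qquad\sum\sigma^3=27-9\Gamma_1/\Gamma .
$$
The first two identities imply $\sum(\operatorname{Im}\sigma)^2\le2\operatorname{tr}Q$. If every eigenvalue had real part below $\frac12$, the third would give
$$
9\Gamma_1/\Gamma-27\le3\sum(\operatorname{Re}\sigma)(\operatorname{Im}\sigma)^2\le3\operatorname{tr}Q .
$$
By (22) and $\beta/\Gamma>24/25$, this forces $\operatorname{tr}Q<21$. But $\operatorname{tr}Q\ge\beta>24$.

At $\delta'=0$ all eigenvalues have real part zero. By continuity, some $\delta'\in(0,3/\Gamma]$ therefore gives an eigenvalue with real part exactly $\frac12$.

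It remains to realize this cost in (1). Set $\mu'=\rho_1\delta'\le\mu$ and $x_0=0$, and choose
$$
\begin{aligned}
&b_0(u)=1-\sqrt u,&&g_0(u)=-\mu'u/2,&&u_0\in[\tfrac14,\tfrac94],\\
&b_k(u)=u,&&g_k(u)=2\mu'A^{-k}u,&&u_k\in[0,1]\quad(k\ge1).
\end{aligned}
$$
Impose $x_k\in[-1,1]$ for $k<N$ and $x_N\in[0,1]$. This problem is strictly feasible, and $\varphi_0(w)=-\mu'(1-w)^2/2$.

At $(w,x)=0$, consider the subgradient with input components $\mu'A^{-k}$, terminal component $-\mu'A^{1-N}$, and all other state components zero. It is orthogonal to every trajectory, so it defines a fixed point of both iterations. Outside $\mathcal I$, its components lie in the interiors of the corresponding subdifferentials. Adding a sufficiently small oscillation from Lemma 3 to this fixed point therefore preserves (8) and gives the required orbit. ∎

## REFERENCES

[1] S. East and M. Cannon. ADMM for MPC with state and input constraints, and input nonlinearity. arXiv:1807.10544, 2018.

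[2] S. Boyd, N. Parikh, E. Chu, B. Peleato and J. Eckstein. Distributed optimization and statistical learning via the alternating direction method of multipliers. *Found. Trends Mach. Learn.*, 3(1), 2011.

[3] S. East and M. Cannon. An ADMM algorithm for MPC-based energy management in hybrid electric vehicles with nonlinear losses. arXiv:1901.07812, 2019.

[4] M. Hong, Z.-Q. Luo and M. Razaviyayn. Convergence analysis of alternating direction method of multipliers for a family of nonconvex problems. *SIAM J. Optim.*, 26(1), 2016.

[5] Y. Wang, W. Yin and J. Zeng. Global convergence of ADMM in nonconvex nonsmooth optimization. *J. Sci. Comput.*, 78, 2019.

[6] A. Themelis and P. Patrinos. Douglas–Rachford splitting and ADMM for nonconvex optimization: tight convergence results. *SIAM J. Optim.*, 30(1), 2020.

[7] J. Zhang and Z.-Q. Luo. A proximal alternating direction method of multiplier for linearly constrained nonconvex minimization. *SIAM J. Optim.*, 30(3), 2020.

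[8] H. Lin, J. Yang, S. Chen and S. Ma. Fixed-parameter ADMM for nonconvex nonsmooth optimization. arXiv:2612.33172, 2026.

[9] G. Zames and P. L. Falb. Stability conditions for systems with monotone and slope-restricted nonlinearities. *SIAM J. Control*, 6(1), 1968.

[10] L. Lessard, B. Recht and A. Packard. Analysis and design of optimization algorithms via integral quadratic constraints. *SIAM J. Optim.*, 26(1), 2016.

[11] F. Ekbatani, B. Natura and L. A. Végh. Circuit imbalance measures and linear programming. arXiv:2108.03616, 2021.

[12] H. H. Bauschke, J. Y. Bello Cruz, T. T. A. Nghia, H. M. Phan and X. Wang. The rate of linear convergence of the Douglas–Rachford algorithm for subspaces is the cosine of the Friedrichs angle. *J. Approx. Theory*, 185, 2014.

[13] L. Tunçel. Approximating the complexity measure of Vavasis–Ye algorithm is NP-hard. *Math. Program.*, 86, 1999.
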